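# Bipartite Matching Interdiction Below Factor Two, and an Equivalence with Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *matching interdiction* we delete edges of a weighted graph, within a budget, so as to minimize the weight of a maximum matching. Dinitz and Gupta gave a constant-factor approximation for arbitrary weights and costs. For bipartite graphs we give a randomized polynomial-time algorithm with ratio $2-1/\mathrm{polylog}(2/\delta)$, where $\delta$ is the fraction of the matching weight that survives an optimal attack. Under the Small-Set Expansion Hypothesis this is optimal up to the exponent of the logarithm. We also prove a converse to the hardness. Bipartite matching interdiction has a randomized polynomial-time approximation with a constant ratio below 2 *if and only if* the search version of Small-Set Expansion can be solved in randomized polynomial time for some constant gap parameter.

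## 1 Introduction

An interdiction problem measures how much damage a limited adversary can do to an optimization problem. The answer depends strongly on what is attacked. Approximating flow interdiction is tied to densest $k$-subgraph [1]. Spanning tree interdiction has a $(2+\epsilon)$-approximation, and under the Small-Set Expansion Hypothesis no constant below 2 is achievable [2].

Here the target is the maximum matching. The input is an $n$-vertex graph $G$ with edge weights $w_e>0$, deletion costs $r_e\ge0$ and a budget $B$. We delete edges of total cost at most $B$ to minimize the maximum weight $\nu$ of a matching. The problem is NP-hard on bipartite graphs [3]. For unit weights, Zenklusen [4] obtained ratio 4, and ratio 2 on bipartite graphs. Dinitz and Gupta [5] obtained a constant ratio for arbitrary weights, by dualizing to a partial covering problem and adapting the framework of Könemann, Parekh and Segev [6].

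We ask what limits the ratio on bipartite graphs, where matching interdiction is exactly the interdiction of a packing LP. Assume $\mathrm{OPT}>0$, since the other case is trivial, and put $\delta=\mathrm{OPT}/\nu(G)$.

**Theorem 1.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm for bipartite matching interdiction that always respects the budget and, with high probability, has ratio*
$$2-\Omega\big(1/\log^{C}(2\min\{n,1/\delta\})\big).$$

So the ratio is a constant below 2 unless the best attack destroys almost all of the matching weight. We know of no earlier ratio below 2 for arbitrary weights. Our $C$ is large, but a dependence of this form is conditionally necessary.

Let $\mathrm{SSE}(\eta)$ be the following search problem. Given a weighted regular graph and $k$ such that some set of $k$ vertices has expansion at most $\eta$, find a set of $k$ vertices with expansion at most $1-\eta$. The *relative size* of an instance is $k$ divided by the number of vertices. The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [7] says that for every $\eta>0$ the corresponding gap decision problem is NP-hard at some constant relative size.

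**Theorem 2.** *Assume SSEH. For every small enough constant $\delta_0>0$, it is NP-hard to approximate bipartite matching interdiction on instances with $\delta\ge\delta_0$ within $2-O(\log\log(1/\delta_0)/\log(1/\delta_0))$.*

Our main structural result is that Small-Set Expansion is the only obstacle to a constant ratio below 2.

**Theorem 3.** *The following are equivalent, where all algorithms are randomized and run in polynomial time.*

1. *For some $\eta>0$ there is an algorithm for $\mathrm{SSE}(\eta)$.*
2. *For some $c>0$ there is a $(2-c)$-approximation for bipartite matching interdiction.*

*The following are also equivalent.*

3. *There is $\eta>0$ such that, for every fixed $\delta_0>0$, there is an algorithm for $\mathrm{SSE}(\eta)$ at relative sizes at least $\delta_0$.*
4. *There is $c>0$ such that, for every fixed $\delta_0>0$, there is a $(2-c)$-approximation for bipartite instances with $\delta\ge\delta_0$.*

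Statement 3 is the negation of the search form of SSEH against randomized algorithms. We do not prove an equivalence with the decision form, and our algorithms do not handle non-bipartite graphs.

The proof starts from the partial covering formulation of [5] and an LP rounding that loses a factor of 2. When this rounding is nearly tight, no single vertex is efficient, and an optimal solution must cover many edges with two nearly equal contributions. These edges make it a non-expanding set in a graph on (vertex, value) pairs. We use that graph to find a small group of vertices that cooperate profitably, and complete the solution on one side of the bipartition. If there is too little room to complete it, a second semidefinite rounding applies.

The closest earlier hardness results are the factor-2 lower bounds under SSEH for minimum $k$-cut [8] and spanning tree interdiction [2]. Our reduction from Small-Set Expansion is in the same spirit, and Theorem 2 uses the amplification of Raghavendra, Steurer and Tulsiani [9]. Lemmas 3 and 4 are versions of known roundings, due to Charikar, Makarychev and Makarychev [10] and to Raghavendra, Steurer and Tetali [11]. We prove them in the form we need.

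## 2 Matching Interdiction and Partial Covering

Let $G=(L\cup R,E)$ and $K=r(E)-B$. A vector $y\ge0$ on the vertices has *size* $|y|=\sum_v y_v$. It *covers* $e=uv$ if $y_u+y_v\ge w_e$, and it is *feasible* if the covered edges have cost at least $K$. By bipartite matching duality, $\mathrm{OPT}$ is the least size of a feasible vector. Deleting the edges that a feasible $y$ leaves uncovered is an attack of value at most $|y|$. This is the correspondence of [5].

Throughout, $O(\cdot)$ hides absolute constants. Semidefinite programs, logarithms and Gaussians are computed to polynomially many bits. The inequalities involving them have enough slack for this, and feasibility of the output is checked exactly.

### 2.1 Rounding Fractional Covers

**Lemma 1.** *Suppose all weights are at most $w_{\max}$, and fix the entries on one side. If some random choice $Z$ of the other side's entries covers expected cost at least $K_0$, then we can find in polynomial time a choice of size at most $\mathbb E|Z|+w_{\max}$ that covers cost at least $K_0$.*

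*Proof.* The covered cost is a sum of nondecreasing step functions, one for each free entry, with breakpoints in $[0,w_{\max}]$. Choose for each entry a distribution on its breakpoints and zero, minimizing expected size subject to expected covered cost at least $K_0$. In a basic optimal solution of this LP, at most one distribution is not a point mass. Round that entry up. ∎

Fix a polynomial-size grid of multiples of a common step. A *fractional solution* consists of a grid-valued random variable $y_v$ for each vertex and a coupling of $y_u,y_v$ for each edge, such that
$$\sum_{e=uv} r_e\Pr[y_u+y_v\ge w_e]\ge K .$$
These form a polytope with an explicit description. The size of a fractional solution is $\sum_v\mathbb E y_v$. Let $Y_v(\theta)=\min\{t\ge0:\Pr[y_v>t]\le\theta\}$. This function is nonincreasing and has integral $\mathbb Ey_v$ over $[0,1]$. Let $Y_L,Y_R$ be its sums over the two sides, and let $Y=Y_L+Y_R$.

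Let $m$ be a vector such that $\xi_v=(y_v-m_v)_+\le\Lambda$ always. The *residual instance* has weights $w'_e=w_e-m_u-m_v$ and keeps only the edges with $0<w'_e\le2\Lambda$. Its target $K'$ is $K$ minus the cost covered by $m$. The variables $\xi_v$ form a fractional solution for it, and adding $m$ to a feasible residual vector gives a feasible vector.

Let $F_L(x)$ be the largest expected residual cost covered by a random vector supported on $L$ of expected size at most $x$. Define $F_R$ likewise. Both functions are concave and nondecreasing, and vanish at 0. For $s\in[0,1]$, writing edges as $uv$ with $u\in L$, set
$$\alpha=\sum_e r_e\Pr[\xi_u>0,\ \xi_u\ge sw'_e],\qquad \beta=\sum_e r_e\Pr[\xi_v>0,\ \xi_v\ge(1-s)w'_e].$$
Whenever an edge is covered, one of its two events occurs. Hence $\alpha+\beta\ge K'$.

Put $\xi_L=\sum_{u\in L}\mathbb E\xi_u$, and define $\xi_R$ likewise. If $\Pr[\xi_u>0]\le1/f$ on $L$, we may divide each $\xi_u$ by $s$ and multiply the probability of each positive value by $f$. This proves the first inequality below, and the second holds under the same condition on $R$ (we read $0/0$ as 0):
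$$F_L(f\xi_L/s)\ge f\alpha,\qquad F_R(f\xi_R/(1-s))\ge f\beta. \tag{2.1}$$

**Lemma 2.** *Let $\pi\in(0,1)$. From a fractional solution in which every $y_v$ is either constant or at most $\Lambda$, we can find in polynomial time a feasible vector of size at most*
$$\frac1\pi\int_0^\pi Y_L+\frac1{1-\pi}\int_0^{1-\pi}Y_R+2\Lambda .$$

*Proof.* Take $m_u=Y_u(\pi)$ on $L$ and $m_v=Y_v(1-\pi)$ on $R$. Let $x=\xi_L/\pi+\xi_R/(1-\pi)$, so the claimed bound equals $|m|+x+2\Lambda$. If $x=0$, then $m$ is feasible. Otherwise take $s=\xi_L/(\pi x)$. By (2.1),
$$\pi F_L(x)+(1-\pi)F_R(x)\ge\alpha+\beta\ge K'.$$
So one side alone reaches $K'$, and Lemma 1 applies. ∎

### 2.2 Small-Set Expansion

A regular graph is a symmetric doubly stochastic matrix $A$. For any matrix, write $A(S,S')=\sum_{a\in S,b\in S'}A_{ab}$. The expansion of $S$ is $1-A(S,S)/|S|$.

An *$\eta$-finder* takes an instance of $\mathrm{SSE}(\eta)$ and returns a nonempty set $X$ with $|X|\le k/\eta$ and $A(X,X)\ge\eta|X|$. Every algorithm for $\mathrm{SSE}(\eta)$ is an $\eta$-finder.

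For vectors $\mathbf v_a$, write $\mu_{ab}=\langle\mathbf v_a,\mathbf v_b\rangle$ and $\mu_a=\mu_{aa}$. Call the vectors *set-like* if $0\le\mu_{ab}\le\mu_a\le1$ for all $a,b$.

**Lemma 3.** *Given set-like vectors and $0<p\le1/2$, we can sample a set $U$ with $\Pr[a\in U]=p\mu_a$ and*
$$\tfrac p4\big(\mu_{ab}-4\ln(1/p)\|\mathbf v_a-\mathbf v_b\|^2\big)\le\Pr[a,b\in U]\le p^2\min\{\mu_a,\mu_b\}+p\mu_{ab}.$$

*Proof.* Let $\tau\ge0$ be the point that a standard Gaussian exceeds with probability $p$, so $\tau^2\le2\ln(1/p)$. Draw a standard Gaussian vector $\mathbf g$ and a uniform $\theta\in(0,1)$. Include $a$ if $\mu_a\ge\theta$ and $\langle\mathbf g,\mathbf v_a\rangle\ge\tau\|\mathbf v_a\|$.

Let $\rho=\mu_{ab}/\sqrt{\mu_a\mu_b}$. By the Hermite expansion [12], the two Gaussian events have covariance at most $\rho p$. This gives the upper bound.

If $\tau^2(1-\rho)\le1/4$, then given the first Gaussian event, the second holds whenever an independent standard Gaussian exceeds $1/2$. So $\Pr[a,b\in U]\ge\frac p4\min\{\mu_a,\mu_b\}\ge\frac p4\mu_{ab}$. Otherwise $\|\mathbf v_a-\mathbf v_b\|^2\ge2\mu_{ab}(1-\rho)\ge\mu_{ab}/(4\ln(1/p))$, and the lower bound is trivial. ∎

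**Lemma 4.** *There is a randomized polynomial-time $\eta$-finder for $n$-vertex instances with $\eta\le1/(50\ln(2n/k))$.*

*Proof.* Find set-like vectors with $\sum\mu_a=k$, $\sum\mu_{ab}\le k^2$ and $\sum A_{ab}\mu_{ab}\ge(1-\eta)k$. Lemma 3 with $p=k/(2n)$ gives $\mathbb E|U|=pk$, $\mathbb E|U|^2\le2pk^2$ and $\mathbb EA(U,U)\ge pk/8$. Hence
$$A(U,U)-|U|/32-|U|^2/(32k)$$
has mean at least $pk/32$. It is at most $n$, so it is positive with inverse polynomial probability. When it is positive, $0<|U|<32k$ and $A(U,U)>|U|/32$. ∎

### 2.3 Relating Small-Set Expansion to Matching Interdiction

**Lemma 5.** *Let $0<c<1$ and $D=\lceil4/c\rceil$. From an $n$-vertex regular graph $A$ and an integer $k\le n$, we can build a bipartite instance with $\delta\ge k/(2n)$ such that:*

- *if some set of $k$ vertices has expansion at most $c/4$, then $\mathrm{OPT}\le D(D+1)k$;*
- *from an attack of value at most $(2-c)D(D+1)k$, we can compute a set $X$ with $|X|\le4D^2k$ and $A(X,X)\ge ck/2$.*

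*Proof.* Each side has a vertex $(a,i)$ for every vertex $a$ of $A$ and every $i\in\{1,\dots,D\}$. Join the left vertex $(a,i)$ to the right vertex $(b,j)$ with weight $i+j$ and cost $A_{ab}$. Attach to each $(a,i)$ a pendant edge of weight $i$ and cost $i$. Choose the budget so that
$$K=\big(D(D+1)+(1-c/4)D^2\big)k.$$

At every vertex, the edges of weight at most $t$ have total cost at most $t$. A covered edge has an endpoint $v$ with $w_e\le2y_v$, so $\mathrm{OPT}\ge K/2$. Giving every $(a,i)$ the value $i$ shows that $\nu\le D(D+1)n$, so $\delta\ge k/(2n)$. Doing this only for $a$ in the non-expanding set proves the first item.

An attack of value $Z$ yields an integral feasible vector $y$ of size $Z$. Move the value of each pendant vertex to its neighbor. Let $X$ be the set of $a$ for which some $(a,i)$ is positive, so $|X|\le Z$. A covered edge is either covered by one endpoint alone or has both endpoints positive. Thus $K\le Z+D^2A(X,X)$. For $Z\le(2-c)D(D+1)k$ this gives $A(X,X)\ge(3c/4-1/D)k\ge ck/2$. ∎

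*Proof of Theorem 2.* We use [9, Theorem 3.5], in the form for regular graphs stated in [13]. We combine it with the bound $\mu^{2/(1+\rho)}$ on the Gaussian noise stability of a set of measure $\mu$ at correlation $\rho$ [12]. Under SSEH, for every integer $q$ and all small $\epsilon,\gamma>0$, it is then NP-hard to distinguish these cases:

- some set of $n/q$ vertices has expansion at most $2\epsilon$;
- every set $X$ has $A(X,X)\le n\big((|X|/n)^{1+\epsilon/4}+\gamma\big)$.

Take $q=\lfloor1/(2\delta_0)\rfloor$, $k=n/q$, $c=256\ln\ln q/\ln q$, $\epsilon=c/8$ and $\gamma=c/(8q)$. Lemma 5 gives an instance with $\delta\ge\delta_0$. In the first case, $\mathrm{OPT}\le D(D+1)k$. In the second, for large $q$, every $X$ with $|X|\le4D^2k$ has
$$A(X,X)\le4D^2k\,(4D^2/q)^{c/32}+ck/8\le4k/\ln^2q+ck/8<ck/2 .$$
Hence $\mathrm{OPT}>(2-c)D(D+1)k$. ∎

## 3 Algorithms for Partial Covering

Fix $\kappa>0$ below a small absolute constant. Guess the largest weight $W$ of an edge covered by an optimal vector, so that $W\le\mathrm{OPT}\le nW$. Round that vector up to multiples of $\kappa^3W/n$. This gives a feasible $y^*$ of size $T\le(1+\kappa^3)\mathrm{OPT}$. Guess $T$, and use the multiples in $[0,T]$ as the grid.

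We *succeed* if we find a feasible vector of size at most $(2-\kappa^2)T$, which is at most $(2-\kappa^2/2)\mathrm{OPT}$. The algorithm runs every branch below for every guess and returns the smallest feasible vector found, with a cover of all edges as the default. We analyze the correct guesses.

### 3.1 Reduction to Critical Instances

Let $\Lambda=\kappa^2T$ and $\epsilon=C_1\sqrt\kappa$, where $C_1$ is a large absolute constant.

**Lemma 6.** *In time polynomial in the input size and $1/\kappa$, we either succeed or find a vector $m$ with $|m|\le\epsilon^2T$ whose residual instance, after a scaling of its costs, has $K'\le2T$. In the second case we also find reduced costs $0\le\bar r_e\le r_e$ such that:*

1. *at every vertex, the edges of residual weight at most $t$ have reduced cost at most $t$;*
2. *every fractional solution of the residual instance covers expected reduced cost at least $(2-\epsilon^2)T$;*
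3. *$(y^*-m)_+$ is a feasible residual grid vector with entries at most $\Lambda$.*

*Proof.* Guess the three largest entries $y_1\ge y_2\ge y_3$ of $y^*$ and their positions. Find a fractional solution of size at most $T$ with these entries constant and all others at most $y_3$. Lemma 2 with $\pi=1/2$ gives size at most
$$2T-(y_1+y_2+y_3)+2y_3\le2T-y_1.$$
So we may assume that all entries of $y^*$ are at most $\Lambda$.

Now take any fractional solution of size at most $T$ with values at most $\Lambda$. Apply Lemma 2 with $\pi=\frac12\pm2\kappa$. The average of the two bounds is at most
$$\frac{2T}{1-16\kappa^2}-\int_{1/2-2\kappa}^1Y+2\Lambda .$$
Unless we succeed, the integral is $O(\kappa^2T)$. It is at least $\kappa Y(\frac12-\kappa)$. So the vector $m_v=Y_v(\frac12-\kappa)$ has size $O(\kappa T)$, and item 3 holds for it.

Pass to the residual instance and put
$$x_1=(2-3\kappa^2)T-|m|,\qquad x_2=2T-(1-2\kappa)|m|,\qquad x_3=x_2/(1-2\kappa).$$
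Then $2(\xi_L+\xi_R)\le x_2$ and $x_1\le x_2\le x_1+O(\kappa^2T)$. If $K'\le0$ we succeed with $m$. Otherwise scale the costs so that $K'=x_1$.

Let $F$ be either $F_L$ or $F_R$. Unless Lemma 1 succeeds, $F(x_1)<x_1$. By concavity, $F(x)\le x$ for all $x\ge x_1$.

Use (2.1) with $s=\xi_L/(\xi_L+\xi_R)$. The choice $f=2$ gives $2\alpha,2\beta\le x_2$. Since $\alpha+\beta\ge x_1$, it follows that $2\alpha,2\beta\ge2x_1-x_2$. The choice $f=2/(1-2\kappa)$ then gives $F(x_3)\ge x_3-O(\kappa^2T)$.

The concave function $F(x)-x$ is thus negative at $x_1$ and at least $-O(\kappa^2T)$ at $x_3$, where $x_3-x_1\ge2\kappa x_3$. Therefore it is at most $O(\kappa T)$ everywhere.

Define the *excess* of $v$ as the maximum over $t\ge0$ of $r(\{e\ni v:w'_e\le t\})-t$. By the last bound, the excesses sum to $O(\kappa T)$. At each vertex, remove cost equal to its excess from its lightest edges, giving each edge the larger of its two reductions. This proves item 1. Item 2 follows because $K'=(2-O(\kappa))T$. ∎

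From now on we work in this *critical* instance. We write $w$ for its weights and $y^*$ for $(y^*-m)_+$. Let $\mathrm{cov}(y)$ be the reduced cost covered by $y$. Any $y$ with $\mathrm{cov}(y)\ge2T$ is feasible, and a feasible residual vector of size at most $(2-\epsilon)T$ means success. Define
$$g_v(t)=\bar r(\{e\ni v:w_e\le t\}),\qquad d_v(t)=t-g_v(t)\ge0 .$$
A covered edge has an endpoint $v$ with $w_e\le2y_v$, so
$$\mathrm{cov}(y)\le\sum_vg_v(2y_v)\le2|y|. \tag{3.1}$$

Call a level $t$ *tight* at $v$ if $d_v(t)\le\epsilon t$. Applying the argument for (3.1) to each edge's coupling, every fractional solution of size at most $T$ has $\sum_v\mathbb E\,d_v(2y_v)\le\epsilon^2T$. Hence
$$\sum_v\mathbb E\big[2y_v\,\mathbf 1\{2y_v\text{ is not tight}\}\big]\le\epsilon T. \tag{3.2}$$

Put $t_v=2y^*_v$. An endpoint $v$ *owns* $e$ if $w_e\le t_v$. An edge is *proper* if $y^*$ covers it and it has exactly one owner. Counting owners in (3.1) gives
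$$(2-\epsilon^2)T\le\sum_vt_v\le2T,\qquad\sum_vd_v(t_v)+\bar r(\text{owned edges that are not proper})\le\epsilon^2T. \tag{3.3}$$

Let $\mathrm{top}_v$ be the largest tight level at $v$. Weights are at most $2\Lambda$, so $\mathrm{top}_v\le2\Lambda/(1-\epsilon)\le\epsilon^2T/2$. The rest of the algorithm depends on
$$H=\frac1T\sum_v\mathrm{top}_v .$$
Applying (3.1) to a smallest cover of all edges gives $(1-\epsilon)HT\le2\bar r(E)\le4\nu(G)$. Therefore
$$H\le\min\{n,5/\delta\}. \tag{3.4}$$

### 3.2 Critical Instances with Small $H$

We want to choose the left side so that a constant fraction of the right vertices see neighborhoods like those in an optimal solution. Different right vertices may see different solutions. The next lemma makes this possible.

**Lemma 7.** *For all $\gamma,\tau\in(0,1)$ there is $\gamma'>0$ with the following property. Let $P_b\subseteq[0,1]^{\mathcal A}$ be projections of explicitly given polytopes, with nonnegative weights $c_b$ summing to 1. Let $\|x\|_b=\sum_a\omega_{ba}|x_a|$, where $\omega_{ba}\ge0$ and $\sum_a\omega_{ba}\le1$. Suppose some 0/1 vector lies in polytopes of total weight at least $\gamma$. Then in randomized polynomial time we can find $x\in\mathbb R^{\mathcal A}$ that is within $\|\cdot\|_b$-distance $\tau$ of $P_b$ for indices $b$ of total weight at least $\gamma'$.*

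*Proof.* Discard empty polytopes. Find vectors $\mathbf v_a,\mathbf u_b$ of length at most 1 with
$$\sum_bc_b\|\mathbf u_b\|^2\ge\gamma,\qquad(\langle\mathbf v_a,\mathbf u_b\rangle)_a\in\|\mathbf u_b\|^2P_b .$$
This is a semidefinite program, and the hypothesis gives it a one-dimensional solution. The indices with $\|\mathbf u_b\|^2\ge\gamma/2$ have weight at least $\gamma/2$. Put $\rho=\tau/4$ and $x_a=\rho\langle\mathbf g,\mathbf v_a\rangle$, where $\mathbf g$ is a standard Gaussian vector.

Fix such an index $b$. The point with coordinates $x^b_a=\langle\mathbf v_a,\mathbf u_b\rangle/\|\mathbf u_b\|^2$ lies in $P_b$. Decomposing $\mathbf g=g_0\mathbf u_b/\|\mathbf u_b\|+\mathbf g^\perp$, we get
$$x_a=\rho g_0\|\mathbf u_b\|\,x^b_a+\rho\langle\mathbf g^\perp,\mathbf v_a\rangle .$$
The event $0\le g_0-1/(\rho\|\mathbf u_b\|)\le1$ has probability bounded below in terms of $\gamma$ and $\tau$. On this event the first term is within $\rho$ of $x_a^b$ for every $a$. Independently, by Markov's inequality, the second terms form a vector of norm at most $2\rho$ with probability at least $1/2$.

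So the expected weight of the indices within distance $\tau$ is bounded below in terms of $\gamma$ and $\tau$. Distances can be computed by linear programming, so we repeat and keep the best sample. ∎

**Lemma 8.** *For every $H_0\ge1$ there is $\epsilon_0(H_0)>0$ such that, if $H\le H_0$ and $\epsilon\le\epsilon_0(H_0)$, we succeed in randomized polynomial time.*

*Proof.* Trying both orientations, assume that $y^*$ has size at most $T/2$ on $R$. Let $\mathcal P$ be the polytope of fractional solutions with values at most $\Lambda$, size at most $T$, and size at most $T/2$ on $R$. If one of them has size at most $T/4$ on $R$, Lemma 2 with $\pi=2/3$ gives size at most $15T/8+2\Lambda$. So assume that none does.

*Labels.* Let $\zeta=10^{-5}/H_0$. Divide $[\zeta\,\mathrm{top}_v,\mathrm{top}_v]$ into left-closed intervals of ratio at most $1.1$. Each interval containing a positive tight level gives $v$ a *label* $a$, whose level $z_a$ is the least tight level in the interval. Add a *null* label of level 0. Each vertex has at most $q=q(H_0)$ labels.

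A value $y_v$ gets the label of the interval containing $2y_v$ if $2y_v$ is positive, tight and in this range. Otherwise it gets the null label. In the first case $2y_v/1.1\le z_a\le2y_v$. By (3.2), every point of $\mathcal P$ satisfies
$$\sum_v\mathbb E\big[2y_v\mathbf 1\{\text{null label}\}\big]\le2\cdot10^{-5}\,T. \tag{3.5}$$

For a non-null label $b$ of $v\in R$, let $E_b=\{e\ni v:w_e\le z_b\}$. An edge $uv\in E_b$ *fails* at a level $z$ of $u$ unless
$$z<w_e\le z+\tfrac23z_b .$$
Let $x=(x_u)_{u\in L}$ be a family of label distributions, and let $\mathrm{fail}_b(x)$ be the expected reduced cost of the failing edges of $E_b$. Let $P_b$ consist of the families that are induced by points of $\mathcal P$ and have $\mathrm{fail}_b(x)\le z_b/100$.

*The optimum lies in many $P_b$.* By (3.5), the right labels of $y^*$ have total level at least $0.45T$. Let $b$ be one of them, at $v$, and let $uv\in E_b$ be proper. Then $v$ is its owner, so the level $z$ of $u$ satisfies $z\le t_u<w_e$. Also $\frac23z_b\ge1.2y^*_v$.

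The edge can therefore fail only if $u$ is null and $y^*_u>0.2y^*_v$, which implies $w_e\le5t_u$. By (3.3) and (3.5), all failing edges together have reduced cost at most $(10^{-4}+\epsilon^2)T$. So the left labels of $y^*$ lie in $P_b$ for labels $b$ of total level at least $0.4T$.

*Rounding.* All right labels together have level at most $qH_0T$. Apply Lemma 7 with $c_b$ proportional to $z_b$, and with the seminorms
$$\sum_{u\in L}\Big(\frac{\bar r(\{e\in E_b:e\ni u\})}{z_b}+\frac{\mathrm{top}_u}T\Big)\|x_u\|_1 \tag{3.6}$$
divided by $q(1+H_0)$. Replace each $x_u$ by a nearest probability vector in $\ell_1$, which at most doubles the distances.

For a suitable $\tau$ we obtain a family $x$ and a set $\mathcal B$ of right labels of total level at least $\gamma_1T$, where $\gamma_1=\gamma_1(H_0)>0$. For each $b\in\mathcal B$ we can compute $x^b\in P_b$ within distance $1/100$ of $x$ in (3.6). In particular, $\mathrm{fail}_b(x)\le z_b/50$.

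Let $Z$ be a random vector of left levels with marginals $x$. Points of $\mathcal P$ have size less than $3T/4$ on $L$, so $\mathbb E|Z|\le1.51T$. Let $Z^+_u$ be drawn from the top quarter of the distribution of $Z_u$. This multiplies the probability of each label by at most 4.

*Case 1: $\mathbb E|Z^+|<2T$.* Take any $b\in\mathcal B$ and a point of $\mathcal P$ that induces $x^b$. The mean of the top quarter of a distribution is monotone, and adding a nonnegative variable raises it by at most four times the mean of that variable. So (3.5) and (3.6) give, for this point,
$$4\int_0^{1/4}Y_L\le0.55\,(2T+0.04T)+4\cdot10^{-5}T<1.13T .$$
Lemma 2 with $\pi=1/4$ gives size at most $1.13T+\frac23T+2\Lambda$, and we succeed.

*Case 2: $\mathbb E|Z^+|\ge2T$.* Some mixture $Z'$ of $Z$ and $Z^+$ has expected size exactly $2T$. Under $Z'$, the expected failing cost of each $b\in\mathcal B$ is at most $0.08z_b$.

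Let $a_0=\min\{\gamma_1/q,1/20\}$. Since levels are at most $\epsilon^2T$, we can select labels of $\mathcal B$ at distinct vertices with total level $aT$, where $a_0\le a\le2a_0$. Give these vertices the values $\frac23z_b$, and give the rest of $R$ the value 0.

The vector $Z'$ alone covers expected reduced cost at least $2(1-\epsilon)T$. The non-failing edges of the selected labels are covered in addition. So the expected coverage is at least $(2-2\epsilon+0.9a)T$.

Use $Z'$ with probability $2/(2-2\epsilon+0.9a)$, and otherwise use zero on $L$. The expected coverage is at least $2T$. Since $a\le0.1$, the expected total size is
$$\frac{4T}{2-2\epsilon+0.9a}+\frac{2aT}3\le(2-0.19a+O(\epsilon))T .$$
Lemma 1 now succeeds if $\epsilon$ is small compared with $a_0$. ∎

### 3.3 Critical Instances with Large $H$

Let $\eta\le1/2$ and $N=\lceil C_2\eta^{-4}\rceil$, where $C_2$ is a large absolute constant. In this subsection we assume that $\epsilon\le N^{-43}$, that $H\ge N^{43}$, and that we have an $\eta$-finder for relative sizes at least $N^{-12}/H$. Put
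$$\lambda=N^{-10},\qquad J=N^2,\qquad h=\lambda/J,\qquad\gamma=\eta^3/1024 .$$

For a vertex $v$ and an integer $i$, the pair $a=(v,i)$ has *volume* $\ell_a=e^{hi}$ and *value* $s_a=e^{h(i-J-1)}$. It is a *node* if
$$\epsilon T/(2n)\le\ell_a\le2\,\mathrm{top}_v\quad\text{and}\quad d_v(s_a)\le\lambda N^{-4}\ell_a .$$
There are polynomially many nodes, and their total volume is at most $4HT/h$.

For an edge $e=uv$, let $i_e=\lceil\ln(w_e)/h\rceil$. For each integer $j$ with $|j|\le J$, if $(u,i_e-j)$ and $(v,i_e+j)$ are both nodes, join them by a *link* of weight $\bar r_e/(2\lambda(1+1/N))$. Let $A$ be the symmetric matrix of link weights.

The links at a node $a=(v,i)$ come from distinct edges with $s_a<w_e\le e^\lambda\ell_a$. Their reduced cost is at most $e^\lambda\ell_a-s_a+d_v(s_a)\le2\lambda(1+1/N)\ell_a$. So row $a$ of $A$ sums to at most $\ell_a$.

**Lemma 9.** *There is a set $S$ of nodes with $3NT\le\ell(S)\le5NT$ and $A(S,S)\ge(1-O(1/N))\ell(S)$. The nodes of $S$ at any vertex $v$ have indices differing by at most $2N$, and values at most $t_v$.*

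*Proof.* For a proper edge $e$ with owner $v$ and other endpoint $u$, put
$$\alpha_e=\ln(t_v/w_e)\ge0,\qquad\beta_e=\ln(w_e/t_u)\in(0,\infty].$$
Since $t_u+t_v\ge2w_e$, we have $\beta_e\le\alpha_e+O(\lambda^2)$ whenever $\alpha_e\le2\lambda$.

For $0\le x\le3\lambda$, let $D(x)=\sum_vd_v(t_ve^{-x})\ge0$. By (3.3),
$$\bar r\{\alpha_e<x\}=\sum_v\big(g_v(t_v)-g_v(t_ve^{-x})\big)\pm O(\epsilon^2T)=2Tx+D(x)\pm O(\lambda^2T),$$
$$\bar r\{\beta_e\le x\}\le\sum_u\big(g_u(t_ue^x)-g_u(t_u)\big)\le2Tx+O(\lambda^2T).$$
For $x\le2\lambda$, the set $\{\alpha_e<x\}$ is contained in $\{\beta_e\le x+O(\lambda^2)\}$. Comparing the two estimates gives
$$D(x)=O(\lambda^2T),\qquad\bar r\{\beta_e\le x\le\alpha_e\}=O(\lambda^2T). \tag{3.7}$$

Sum the second bound over $x=0,h,\dots,Jh$. Since $O(\lambda^2)<h$, the proper edges with $\alpha_e\le\lambda$ and $|\alpha_e-\beta_e|>h$ have reduced cost $O(J\lambda^2T)$.

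Next sum the first bound over a grid of spacing $\lambda^{3/2}$, and use $d_v(t)\le d_v(t')+t-t'$ for $t'\le t$. This gives
$$\sum_v\sup_{0\le x\le2\lambda}d_v(t_ve^{-x})=O(\lambda^{3/2}T).$$

Call $v$ *good* if $t_v$ is tight, $t_v\ge\epsilon T/n$, and its supremum above is at most $\lambda N^{-4}t_v/2$. By (3.2) and Markov's inequality, the other vertices have $\sum t_v=O(T/N)$. The edges at a vertex $v$ with weight in $(t_ve^{-2\lambda},t_ve^{2\lambda}]$ have reduced cost at most $O(\lambda t_v)+d_v(t_ve^{-2\lambda})$. Over the vertices that are not good, this sums to $O(\lambda T/N)$.

Let $i_v=\lceil\ln(t_v)/h\rceil$ and
$$S=\{(v,i):v\text{ is good},\ |i-i_v|\le N\}.$$
These pairs are nodes, their values are at most $t_v$, and $\ell(S)\le4NT(1+O(1/N))$.

Consider the proper edges with two good endpoints, $\alpha_e<\lambda-(N+1)h$ and $|\alpha_e-\beta_e|\le h$. By the estimates above, they have reduced cost at least $2\lambda T(1-O(1/N))$. For each of them, $i_v-i_e$ and $i_e-i_u$ differ by at most 2, so at least $2N-1$ of its links lie inside $S$. Each link is counted twice in $A(S,S)$. Hence $A(S,S)\ge4NT(1-O(1/N))$. Together with $A(S,S)\le\ell(S)$, this proves the lemma. ∎

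A non-expanding set returned by the finder may be useless for covering. We use the finder only to split the graph into small pieces while keeping some of the links inside $S$.

**Lemma 10.** *We can compute disjoint clusters of nodes, each of volume at most $80NT/\eta^2$, such that the matrix $A'$ of links inside clusters has $A'(S,S)\ge\gamma\,\ell(S)$.*

*Proof.* We extract clusters one at a time. Let $\Delta=\eta\epsilon T/(4n)$. Replace each unclustered node $a$ by $n_a=\lceil\ell_a/\Delta\rceil\le(1+\eta/2)\ell_a/\Delta$ copies. Join each copy of $a$ to each copy of $b$ with weight $A_{ab}/(\Delta n_an_b)$. Add $\lceil20NT/(\Delta\eta^2)\rceil$ isolated vertices. Let $f\ge0$ be the vector of amounts by which the row sums fall short of 1. Adding $ff^{\mathsf T}/\|f\|_1$ makes the graph regular.

Run the finder, within its time bound, for each integer $k\in[NT/\Delta,10NT/\Delta]$. All these calls have relative size at least $N^{-12}/H$. Stop if no call returns a valid set.

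Suppose a valid set $X$ is returned. Then $|X|\le10NT/(\Delta\eta)$, so the added matrix contributes at most $\eta|X|/2$ to its internal weight. Let $\phi_a$ be the fraction of the copies of $a$ that lie in $X$. We have
$$\sum_a\ell_a\phi_a\le\Delta|X|,\qquad\sum_{a,b}A_{ab}\phi_a\phi_b\ge\eta\Delta|X|/2 .$$
So $Q=\{a:\phi_a\ge\eta/8\}$ satisfies
$$\ell(Q)\le8\Delta|X|/\eta\le80NT/\eta^2,\qquad A(Q,Q)\ge\eta\Delta|X|/4\ge\eta^2\ell(Q)/32 .$$
Repeatedly remove from $Q$ any node $a$ whose link weight into the remaining set is less than $\eta^2\ell_a/64$. By the last inequality a nonempty set remains. This is the next cluster.

Suppose the clusters contain less than an $\eta/8$ fraction of the volume of $S$. By Lemma 9, the unclustered part $S'$ of $S$ has $A(S',S')\ge(1-3\eta/8)\ell(S')$. Its copies have expansion at most $\eta$, and their number is one of the values of $k$ tried. So with high probability the process does not stop.

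At the end, therefore, the nodes of $S$ send weight at least $\eta^3\ell(S)/512$ into their own clusters. Only $O(\ell(S)/N)$ of this weight leaves $S$. ∎

**Lemma 11.** *In randomized polynomial time we can find $\hat y$ with $|\hat y|\le T$ and $\mathrm{cov}(\hat y)\ge|\hat y|+N^{-42}T$.*

*Proof.* We look for a small set of nodes with many links and little double coverage.

*Conflicts.* Define a symmetric matrix $\Gamma$ on the nodes. If $a,b$ are at different vertices $u,v$, let $\Gamma_{ab}$ be the reduced cost of the edges $uv$ with $w_e\le\min\{s_a,s_b\}$. If they are at the same vertex and their indices differ by more than $2N$, let $\Gamma_{ab}=\min\{\ell_a,\ell_b\}$. All other entries are zero. By (3.3) and Lemma 9, $\Gamma(S,S)=O(N^2\epsilon^2T)$.

Fix a node $a$ at $u$. An edge $e\ni u$ with $w_e\le s_a$ contributes to $\Gamma_{ab}$ for at most $1+\ln(s_a/w_e)/h$ nodes $b$ with $\ell_b\le\ell_a$. Over these edges, $\sum_e\bar r_e\ln(s_a/w_e)=\int_0^{s_a}g_u(t)\,dt/t\le s_a$. The lower nodes at $u$ itself contribute a geometric series. Hence
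$$\sum_{b:\,\ell_b\le\ell_a}\Gamma_{ab}=O(\ell_a/h). \tag{3.8}$$

*Rounding.* Let $p=N^{-25}$. Find set-like vectors such that $M=\sum_a\ell_a\mu_a$ lies in $[3NT,5NT]$ and
$$\sum A_{ab}\mu_{ab}\ge(1-O(1/N))M,\qquad\sum A'_{ab}\mu_{ab}\ge\gamma M,\qquad\sum\Gamma_{ab}\mu_{ab}\le pM .$$
The indicator of $S$ is a solution. The first constraint implies $\sum A_{ab}\|\mathbf v_a-\mathbf v_b\|^2=O(M/N)$. By Lemma 3 and (3.8),
$$\mathbb E\,\ell(U)=pM,\qquad\mathbb EA'(U,U)\ge\tfrac p4\big(\gamma-O(\ln N/N)\big)M,\qquad\mathbb E\,\Gamma(U,U)=O(p^2M/h).$$
So the quantity
$$\Psi=A'(U,U)-N^{12}\Gamma(U,U)-\gamma\ell(U)/10$$
has mean at least $\gamma pM/10\ge2pT$. It never exceeds $4HT/h$. Polynomially many samples therefore give a set $U$ with $\Psi\ge pT$.

*Choosing clusters.* For each cluster $Q$, put
$$\Psi_Q=A(U\cap Q,U\cap Q)-N^{12}\Gamma(U\cap Q,U)-\gamma\ell(U\cap Q)/10 .$$
Then $\sum_Q\Psi_Q\ge\Psi$ and $\Psi_Q\le\ell(U\cap Q)$. So the pieces $U\cap Q$ with $\Psi_Q>0$ have total volume at least $pT$. Collect such pieces until their volume first reaches $pT$, and call their union $U'$. With $\Gamma'=\Gamma(U',U')$, we have
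$$pT\le\ell(U')\le81NT/\eta^2,\qquad A(U',U')\ge N^{12}\Gamma'+\gamma\ell(U')/10 .$$

*From nodes to a vector.* Delete each node of $U'$ that lies more than $2N$ indices below another node of $U'$ at the same vertex. This lowers the internal link weight by at most $\Gamma'$. Let $y_v$ be the least value of a remaining node at $v$, or 0 if there is none. Then
$$|y|\le\ell(U'),\qquad\sum_vd_v(y_v)\le\lambda N^{-4}\ell(U').$$

If an edge $e=uv$ has a remaining link, then $y_v<w_e\le y_ve^{h(2J+2N+1)}\le2y_v$, and the same holds at $u$. So its endpoints cover it together, but neither does alone. An edge has at most $2N+1$ remaining links. The reduced cost $I$ of these edges therefore satisfies
$$I-\Gamma'\ge\frac\lambda{3N}\big(A(U',U')-\Gamma'\big)-\Gamma'\ge\frac{\lambda\gamma\,\ell(U')}{30N}.$$
The edges that each endpoint covers alone have reduced cost at most $\Gamma'$.

Form $\hat y$ by keeping each entry of $y$ independently with probability $N^{-2}$. Then $\mathbb E|\hat y|\le T/4$, and
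$$\mathbb E[\mathrm{cov}(\hat y)-|\hat y|]\ge N^{-4}(I-\Gamma')-N^{-2}\sum_vd_v(y_v)\ge\lambda N^{-6}\ell(U')\ge N^{-41}T .$$

All entries are at most $\epsilon^2T$, so $\mathrm{Var}|\hat y|\le\epsilon^2T^2$. By (3.1), $\mathrm{cov}(\hat y)-|\hat y|\le|\hat y|$. The outcomes with $|\hat y|>T$ thus contribute at most $2\,\mathrm{Var}|\hat y|/T\le2\epsilon^2T$ to the expectation. In all other outcomes the difference is at most $T$. So $\hat y$ has both required properties with probability at least $N^{-42}$, and we repeat the sampling. ∎

**Lemma 12.** *Under the assumptions of this subsection, we succeed using randomized time and a number of finder calls that are polynomial in the input size and $1/\kappa$.*

*Proof.* Take $\hat y$ from Lemma 11. By (3.1), $\mathrm{cov}(\hat y)\le2T$. One side, say $L$, has $M_L=\sum_{u\in L}\mathrm{top}_u\ge HT/2$.

Keep $\hat y$ on $R$. On $L$, use $(\mathrm{top}_u)_{u\in L}$ with probability $f$ and $\hat y$ otherwise, where
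$$(1-f)\,\mathrm{cov}(\hat y)+f(1-\epsilon)M_L=2T .$$
Then $0\le f\le5/H$, and the expected coverage is at least $2T$. The expected size is at most
$$|\hat y|+fM_L\le2T-(\mathrm{cov}(\hat y)-|\hat y|)+2fT+O(\epsilon T)\le\big(2-N^{-42}+O(N^{-43})\big)T .$$
Lemma 1 gives a feasible vector of size at most $(2-\epsilon)T$. ∎

### 3.4 Putting It Together

*Proof of Theorem 1.* Apply Lemma 6. If it does not succeed, compute $H$ and set $\eta=1/(100\ln(2H))$, so that $N=O(\log^4(2H))$. There is an absolute constant $H_0$ such that $H\ge N^{43}$ whenever $H>H_0$. In that case the relative sizes in Section 3.3 are at least $H^{-2}$, and Lemma 4 supplies the finder. So Lemma 12 succeeds if $\epsilon\le N^{-43}$. If $H\le H_0$, Lemma 8 succeeds if $\epsilon\le\epsilon_0(H_0)$.

By (3.4), both conditions on $\epsilon$ hold for some $\kappa$ that is a power of two and satisfies
$$1/\kappa=O\big(\log^{344}(2\min\{n,1/\delta\})\big).$$
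Since $\delta$ is unknown, we try all powers of two down to the bound for $n$. The ratio is at most $2-\kappa^2/2$. ∎

*Proof of Theorem 3.* Assume statement 1, with $\eta\le1/2$ without loss of generality. Define $N$ from $\eta$, and choose a constant $\kappa$ for which $\epsilon\le\min\{N^{-43},\epsilon_0(N^{43})\}$. Lemmas 6, 8 and 12 give ratio $2-\kappa^2/2$, which depends only on $\eta$. This is statement 2. If $\delta\ge\delta_0$, then by (3.4) the finder is needed only at relative sizes at least $\delta_0N^{-12}/5$. So the same argument shows that 3 implies 4.

Conversely, suppose we have a $(2-c)$-approximation, with $c<1$. Let $D=\lceil4/c\rceil$ and $\eta=c/(128D^4)$. Take an instance of $\mathrm{SSE}(\eta)$. The case $k=1$ is solved by inspection. Otherwise Lemma 5 gives a set $X$ with $|X|\le4D^2k$ and $A(X,X)\ge ck/2$.

If $|X|\le k$, extend $X$ to $k$ vertices. If $|X|>k$, a random $k$-subset of $X$ has expected internal weight at least $ck/(64D^4)=2\eta k$. Its internal weight is at most $k$, so it is at least $\eta k$ with probability at least $\eta$. In both cases we solve the instance. Hence 2 implies 1.

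The instance built in Lemma 5 has $\delta$ at least half the relative size, and $\eta$ depends only on $c$. Hence 4 implies 3. ∎
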